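\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath, amssymb}
\usepackage{cite}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\pd}{p_{\mathsf{d}}}
\newcommand{\pin}{p_{\mathsf{i}}}
\newcommand{\Y}{\overline{Y}}
\newcommand{\X}{X_{[n]}}
\newcommand{\rs}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}{Remark}

\title{Error Counts and Information Rates for Deletion and Sticky Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the capacity lower bounds of Iyengar, Siegel and Wolf for the binary deletion channel and the geometric sticky channel with small error probability $p$. The noise entropy is bounded using only the mean number of errors in an input run. A separate converse shows that both bounds are tight through order $p$ as $p \to 0$, and that the $O(p^2)$ remainder stated for the sticky channel must be corrected to $p^2\log_2 p + O(p^2)$.
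\end{abstract}

\section{Introduction}

Information rates of synchronization error channels (SECs) are hard to compute because many error patterns turn a given input into the same output. Iyengar, Siegel and Wolf \cite{isw} measure this ambiguity through a hidden drift process. Their main result is that the binary deletion channel (BDC) with deletion probability $p$ satisfies
\begin{equation} \label{eq_main}
C_{\mathrm{BDC}} \geq 1 + p\log_2 p - cp - O(p^2), \quad c \approx 1.154163,
\end{equation}
with a companion bound for the sticky channel.

Here we prove \eqref{eq_main}, with remainder $3p^2$ for every $p \in (0,1)$, without measuring the ambiguity. The output is determined by the input and the number of errors in each input run. Each of these numbers is a non-negative integer of known mean, so its entropy is at most that of a geometric variable. This inequality alone yields the sharp constant, for deletions and for duplications alike. The whole proof of \eqref{eq_main} consists of \eqref{eq_g}, \eqref{eq_runs}, Lemma \ref{lem_key} and Theorem \ref{thm_bdc}.

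We also recover the bounds of \cite{isw} for combined deletions and duplications, and their exact rate for symmetric first-order Markov inputs to the sticky channel. Two qualifications are needed. The subsequence-weight bounds $L_i$, through which \cite{isw} reaches \eqref{eq_main}, are bypassed and not reproved. Further, our sticky bound has a term $p^2\log_2 p$ that is missing in \cite{isw}. We prove that the bound is false without this term.

Section \ref{sec_sec} defines the channels and reviews the existing proofs. Section \ref{sec_counts} introduces the error counts. Section \ref{sec_bounds} proves the lower bounds and then the converse, on which they do not depend. Section \ref{sec_conc} has closing remarks.

\section{Synchronization Error Channels} \label{sec_sec}

\begin{rem}[Notation]
Logarithms are to base $2$, $h_2$ is the binary entropy function, and $t^+ = \max\{t, 0\}$. The input is $\X = (X_1, \ldots, X_n)$ and the output string is $\Y$. A \emph{run} is a maximal block of equal symbols. If a string $x$ has run lengths $\ell_1, \ldots, \ell_k$, we write $f\rs{x} = \sum_j f(\ell_j)$. Independent and uniformly distributed bits are called i.u.d.
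\end{rem}

A memoryless SEC replaces each input symbol, independently, by a random string and concatenates the results. The following theorem serves only to identify capacity with mutual information.

\begin{thm}[Coding Theorem \cite{dob}] \label{thm_cap}
Suppose a memoryless SEC has finite alphabets, and each input symbol produces a string of positive, finite mean length. Then its capacity is
\[
C = \lim_{n \to \infty} \max_{\Prb(\X)} \frac{1}{n} I(\X; \Y).
\]
\end{thm}

\begin{eg}[Deletion-Duplication Channel (DDC)]
Let $\pd, \pin \in [0,1)$. The bit $X_i$ is written $R_i$ times, where the $R_i$ are i.i.d., independent of the input, and
\[
\Prb(R_i = r) =
\begin{cases}
\pd, & r = 0,\\
(1-\pd)(1-\pin)\pin^{r-1}, & r \geq 1.
\end{cases}
\]
The BDC is the case $(\pd, \pin) = (p, 0)$, and the (geometric) sticky channel is the case $(0, p)$. We always take $0 < p < 1$.
\end{eg}

For the BDC, the term $p \log p$ was shown to be tight in \cite{kms, km10}; see \cite{survey} for the wider history. Kanoria and Montanari \cite{km10} found the constant $c$ by coupling the channel to a modified deletion process, and later found the $p^2$ term \cite{km13}. The proof in \cite{isw} conditions on a later drift value, expresses the resulting posterior through subsequence weights, and retains the single-deletion events.

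The closest arguments to ours, and the simplest we know of, are those of Rahmati and Duman \cite{rd} and Papailiopoulos \cite[App.~B]{pap}. In particular, describing the output by the number of deletions in each run is the starting point of \cite{rd}. These proofs take the entropy $nh_2(p)$ of the deletion pattern and subtract a binomial average of logarithms of pattern counts. They then truncate this average and expand both parts in $p$. We replace all of these steps by the textbook inequality \eqref{eq_g}. The law of the counts is never needed, which is why one calculation covers both channels.

For sticky channels, the reduction to a memoryless channel on run lengths is from \cite{mit}, and a different expression for the Markov rate is in \cite{dm}. Small-$p$ expansions for the channel that duplicates a bit at most once are in \cite{ra}, and analytical upper bounds for the geometric channel are in \cite{cr}.

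Our converse uses the standard device of an auxiliary law on output runs \cite{dmp, cr, pap}, and the left-to-right matching of runs from \cite{km10}. It needs neither the modified deletion process of \cite{km10, pap} nor a reduction to stationary inputs. For the BDC its conclusion also follows from the much longer analysis in \cite{km13}.

\section{SEC as a Channel with Error Counts} \label{sec_counts}

On the BDC or the sticky channel, bit $i$ suffers $|R_i - 1|$ errors, all of one kind. Their mean is
\[
\epsilon = \E|R_1 - 1| =
\begin{cases}
p & \text{for the BDC},\\
p/(1-p) & \text{for the sticky channel}.
\end{cases}
\]
Fix an input $x$ with run lengths $\ell_1, \ldots, \ell_k$, and let $K_j$ be the total number of errors in run $j$. Then $\E K_j = \epsilon\ell_j$. Run $j$ contributes $\ell_j - K_j$ copies of its symbol on the BDC and $\ell_j + K_j$ copies on the sticky channel, so $x$ and $K_{[k]}$ determine $\Y$.

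We use two elementary facts. First, a non-negative integer variable $K$ with $\E K \leq t$ satisfies
\begin{equation} \label{eq_g}
H(K) \leq g(t) \leq t\log\frac{e}{t} + t^2,
\end{equation}
where $g(t) = (1+t)\log(1+t) - t\log t$ is increasing and concave with $g(0) = 0$. The left inequality is Gibbs' inequality against the geometric law of mean $t$. The right one follows from $(1+t)\ln(1+t) \leq t + t^2/2$.

Second, consider the \emph{symmetric Markov input} with flip probability $\alpha \in (0,1]$. Here $X_1$ is uniform, and each later bit independently differs from its predecessor with probability $\alpha$. The i.u.d.\ input is the case $\alpha = \frac12$. Let $\Prb(L = \ell) = \alpha(1-\alpha)^{\ell-1}$ for $\ell \geq 1$. A run starts at position $i \geq 2$ with probability $\alpha$, and a run starting at $i$ has length distributed as $\min\{L, n-i+1\}$. Summing over $i$ and using monotone convergence gives
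\begin{equation} \label{eq_runs}
\frac{1}{n}\E f\rs{\X} \to \alpha\, \E f(L)
\end{equation}
for every non-decreasing $f \geq 0$ with $\E f(L) < \infty$.

For $\alpha = \frac12$ we have $\E L = 2$, $\E L^2 = 6$ and $\E(L\log L) = 2A$, where
\[
A = \frac12\sum_{\ell \geq 1} \frac{\ell\log\ell}{2^\ell} \approx 1.288531.
\]
The constants of \cite{isw} are $c = \log(2e) - A$ and $d = \log(2/e) + A$.

\section{Bounds on Capacity} \label{sec_bounds}

We first dispose of the general DDC bounds of \cite[Prop.~3]{isw}, which need no runs.

\begin{prop}
For all $\pd, \pin \in [0,1)$,
\[
\Big((1-\pd)\Big(1 - \frac{h_2(\pin)}{1-\pin}\Big) - h_2(\pd)\Big)^+ \leq C \leq 1 - \pd.
\]
\end{prop}
\begin{IEEEproof}
Since $R_{[n]}$ is independent of $\X$ and the two determine $\Y$,
\[
H(\Y | R_{[n]}) - nH(R_1) \leq I(\X; \Y) \leq H(\Y | R_{[n]}).
\]
Given $R_{[n]}$, the output is equivalent to the undeleted bits. So $H(\Y | R_{[n]}) \leq n(1-\pd)$, with equality for i.u.d.\ input. Finally, $H(R_1) = h_2(\pd) + \frac{1-\pd}{1-\pin}h_2(\pin)$.
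\end{IEEEproof}

The sharp bounds come from the next estimate.

\begin{lem} \label{lem_key}
For the BDC or the sticky channel with i.u.d.\ input,
\[
\limsup_{n \to \infty} \frac1n H(\Y | \X) \leq \epsilon\log\frac{e}{\epsilon} - A\epsilon + 3\epsilon^2.
\]
\end{lem}
\begin{IEEEproof}
The counts determine the output, so by \eqref{eq_g},
\[
H(\Y | \X = x) \leq \sum_j H(K_j) \leq \sum_j g(\epsilon\ell_j).
\]
Average over $x$. By \eqref{eq_runs} and \eqref{eq_g}, the upper limit is at most
\begin{align*}
\tfrac12 \E g(\epsilon L) &\leq \tfrac12\E\Big(\epsilon L\log\frac{e}{\epsilon} - \epsilon L \log L + \epsilon^2L^2\Big) \\
&= \epsilon\log\frac{e}{\epsilon} - A\epsilon + 3\epsilon^2,
\end{align*}
as claimed.
\end{IEEEproof}

\subsection{Information Rates for the BDC}

\begin{thm} \label{thm_bdc}
For every $p \in (0,1)$,
\[
C_{\mathrm{BDC}} \geq 1 + p\log p - cp - 3p^2.
\]
\end{thm}
\begin{IEEEproof}
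For i.u.d.\ input, $H(\Y) \geq H(\Y | R_{[n]}) = n(1-p)$. Divide by $n$ and subtract the bound of Lemma \ref{lem_key} with $\epsilon = p$.
\end{IEEEproof}

This completes the proof of \eqref{eq_main}.

\subsection{Information Rates for the Sticky Channel}

Only the output entropy has to be recomputed.

\begin{lem} \label{lem_out}
For the sticky channel with symmetric Markov input, $\frac1n H(\Y) \to h_2(\beta)/(1-p)$, where $\beta = \alpha(1-p)$.
\end{lem}
\begin{IEEEproof}
Feed the channel an infinite input. After each output symbol, independently of the past, it moves to the next input bit with probability $1-p$, and that bit differs with probability $\alpha$. Hence $Y_1, Y_2, \ldots$ is symmetric Markov with flip probability $\beta$, and $H(Y_{[m]}) = 1 + (m-1)h_2(\beta)$.

Now $\Y = Y_{[N]}$ with $N = R_1 + \cdots + R_n$. Take $m = \lfloor \E N \rfloor = \lfloor n/(1-p) \rfloor$. Given $N$, each of $Y_{[N]}$ and $Y_{[m]}$ is determined by the other and at most $|N - m|$ further bits. Their entropies therefore differ by at most $H(N) + \E|N-m|$, which is $O(\sqrt n)$ because $H(N) \leq g(\E N)$ and $N$ has variance $O(n)$.
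\end{IEEEproof}

\begin{thm} \label{thm_sticky}
For every $p \in (0,1)$, with $\epsilon = p/(1-p)$,
\[
C_{\mathrm{Sticky}} \geq 1 + \epsilon\log\epsilon + d\epsilon - 4\epsilon^2.
\]
\end{thm}
\begin{IEEEproof}
Take $\alpha = \frac12$. The standard inequality $h_2(t) \geq 4t(1-t)$ shows that the limit in Lemma \ref{lem_out} is at least $1 + p \geq 1 + \epsilon - \epsilon^2$. Subtract the bound of Lemma \ref{lem_key}.
\end{IEEEproof}

If $H(K_j)$ is kept exact, we obtain the Markov-$1$ rate of \cite{isw}, which is the supremum over $\alpha$ of the following expression.

\begin{prop} \label{prop_m1}
Let $\gamma = p + (1-\alpha)(1-p)$. For the sticky channel with symmetric Markov input, $\frac1n I(\X; \Y)$ tends to
\begin{align*}
&h_2(\alpha) - \frac{\gamma}{1-p}h_2\Big(\frac{p}{\gamma}\Big) \\
&\quad + \alpha\sum_{r \geq 1}\Big((1-\alpha)\frac{1-p}{p}\Big)^r \sum_{s \geq r}\binom{s}{r}p^s h_2\Big(\frac rs\Big).
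\end{align*}
\end{prop}
\begin{IEEEproof}
No run disappears, so $x$ and $\Y$ determine the counts, which are independent. Hence $H(\Y | \X = x) = f\rs{x}$ for the non-decreasing function $f(\ell) = H(R_1 + \cdots + R_\ell)$. The length $S = R_1 + \cdots + R_L$ of the first output run is geometric with parameter $\beta = 1 - \gamma$. Thus $\alpha H(S) = h_2(\beta)/(1-p)$ and $\alpha H(L) = h_2(\alpha)$. By Lemma \ref{lem_out} and \eqref{eq_runs}, the rate is
\[
\alpha H(S) - \alpha H(S | L) = h_2(\alpha) - \alpha H(L | S).
\]
Given $S = s+1$, each of the $s$ steps inside the run is independently a duplication with probability $\theta = p/\gamma$. So $S - L$ is distributed as $B_s = U_1 + \cdots + U_s$, with $U_i$ i.i.d.\ Bernoulli$(\theta)$. Expanding $I(U_s; B_s)$ in two ways gives
\begin{equation} \label{eq_inc}
H(B_s) - H(B_{s-1}) = h_2(\theta) - \E h_2(B_s/s).
\end{equation}
Since $\Prb(S > s) = \gamma^s$, it follows that
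\[
H(L | S) = \sum_{s \geq 1}\gamma^s\big(h_2(\theta) - \E h_2(B_s/s)\big).
\]
It remains to substitute $\alpha\sum_{s \geq 1}\gamma^s = \gamma/(1-p)$ and
\[
\gamma^s\,\E h_2(B_s/s) = \sum_{r=1}^s\binom sr (\gamma - p)^r p^{s-r}h_2(r/s),
\]
and to exchange the sums of non-negative terms.
\end{IEEEproof}

\begin{rem}
The finite-$p$ bound $\mathfrak{L}_1^{\mathrm{iud}}$ from which \cite{isw} derives \eqref{eq_main} also follows. In the proof of Lemma \ref{lem_key} keep $H(K_j)$ exact, as in \cite{rd}. Apply \eqref{eq_inc} with $\theta = p$ and retain only the event $B_s = 1$. With $v_s = s h_2(1/s) = g(s-1)$, this gives
\[
C_{\mathrm{BDC}} \geq 1 - p - h_2(p) + p\sum_{s \geq 1}(1-p)^{s-1}2^{-s}v_s.
\]
The bound of \cite{isw} has $(1-p)^{i+1}\big(\sum_{s \leq i}2^{-s}v_s + 2^{-i}v_i\big)$, maximized over $i$, in place of the last sum. That is no larger, since $v_s$ increases and
\[
\sum_{s > i}\frac{(1-p)^{s-1}}{2^s} = \frac{(1-p)^i}{2^i(1+p)} \geq \frac{(1-p)^{i+1}}{2^i}.
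\]
\end{rem}

\subsection{Tightness for Small Error Probabilities}

For a converse we must know that the counts carry little information beyond the output. On the sticky channel they carry none. On the BDC, a second use of \eqref{eq_g} suffices.

\begin{lem} \label{lem_rec}
For the BDC and every input $x \in \{0,1\}^n$,
\[
H(K_{[k]} | \Y, \X = x) \leq n\,g(p^2).
\]
\end{lem}
\begin{IEEEproof}
Given $K_{[j-1]}$, remove from $\Y$ the symbols that come from the first $j-1$ runs. Let $M_j \geq 0$ be the number of leading symbols of the remainder that equal the symbol of run $j$. Then $M_j \geq \ell_j - K_j$, with equality unless run $j+1$ exists and is deleted entirely. That event has probability at most $p$ and is independent of $K_j$.

The integer $\Delta_j = K_j - (\ell_j - M_j)^+$ lies in $[0, K_j]$ and vanishes outside this event, so $\E\Delta_j \leq \ell_jp^2$. By \eqref{eq_g} and the concavity of $g$,
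\[
H(K_j | K_{[j-1]}, \Y) \leq H(\Delta_j) \leq g(\ell_jp^2) \leq \ell_j\,g(p^2).
\]
Sum over $j$.
\end{IEEEproof}

\begin{thm} \label{thm_tight}
As $p \to 0$,
\begin{align*}
C_{\mathrm{BDC}} &= 1 + p\log p - cp + O\big(p^2\log(1/p)\big),\\
C_{\mathrm{Sticky}} &= 1 + p\log p + dp + p^2\log p + O(p^2).
\end{align*}
\end{thm}
\begin{IEEEproof}
We treat both channels together and allow any input distribution. In both cases $\eta = H(R_1)$ equals $\epsilon\log(e/\epsilon) + O(\epsilon^2)$. Put $\delta = \epsilon/(1-p)^2$ and
\[
\phi(\ell) = \ell\min\{\log\ell, \eta/\epsilon\}, \qquad \phi(0) = 0.
\]

\emph{Step 1: the noise entropy.} Fix $x$. Given $K_j$, the error pattern in run $j$ takes at most $\ell_j^{K_j}$ values. Hence $\ell_j\eta \leq H(K_j) + \epsilon\ell_j\log\ell_j$. As $H(K_j) \geq 0$ too, we get $H(K_j) \geq \ell_j\eta - \epsilon\phi(\ell_j)$. The counts are independent, so Lemma \ref{lem_rec} gives
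\begin{equation} \label{eq_s1}
H(\Y | \X = x) \geq n\eta - \epsilon\,\phi\rs{x} - n\,g(\pd^2).
\end{equation}
For the sticky channel $\pd = 0$ and the last term vanishes.

\emph{Step 2: from input runs to output runs.} We claim that, for each $x$,
\begin{equation} \label{eq_s2}
\E\phi\rs{\Y} \geq (1-p)^2\phi\rs{x}.
\end{equation}
On the sticky channel runs only grow, so this is clear. On the BDC, merging runs cannot decrease $\phi\rs{\cdot}$, because $\phi(\ell)/\ell$ is non-decreasing. Thus $\phi\rs{\Y} \geq \sum_j\phi(\ell_j - K_j)$. Also $\phi(\ell)/\ell$ is concave on $[1,\infty)$ and zero at $1$, so
\[
\phi(s) \geq \frac{s(s-1)}{\ell(\ell-1)}\phi(\ell)
\]
for integers $0 \leq s \leq \ell$ with $\ell \geq 2$. When $s$ is Binomial$(\ell, 1-p)$, the fraction has mean $(1-p)^2$. Since $\phi(1) = 0$, this proves \eqref{eq_s2}. Together with \eqref{eq_s1} it gives
\begin{equation} \label{eq_s3}
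I(\X; \Y) \leq H(\Y) + \delta\,\E\phi\rs{\Y} - n\eta + n\,g(\pd^2).
\end{equation}

\emph{Step 3: the output entropy.} Let $\Prb(L = \ell) = 2^{-\ell}$ and $W = \phi(L) - AL$. Then $\E W \leq 0$ and $|W| \leq 2L^2$. For small $p$ we also have $\delta W \leq L\eta/(1-p)^2 \leq L/2$. Taylor's bound $2^t \leq 1 + t\ln 2 + t^2 2^{t^+}$ yields
\[
\E 2^{\delta W} \leq 1 + b\delta^2, \qquad b = 4\,\E\big(L^4 2^{L/2}\big) < \infty.
\]
With $\tau = 1 + A\delta + 2b\delta^2$ we therefore have
\[
z \triangleq \sum_{\ell \geq 1}2^{\delta\phi(\ell) - \tau\ell} = \E 2^{\delta W - 2b\delta^2L} \leq \frac{1 + b\delta^2}{4^{b\delta^2}} < 1.
\]
A non-empty binary string is specified by its first bit and its run lengths. So the weights $2^{\delta\phi\rs{y} - \tau|y|}$ of all strings $y$, where $|y|$ is the length, have the finite sum $T = 1 + 2z/(1-z)$. Gibbs' inequality against the normalized weights reads
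\[
H(\Y) + \delta\,\E\phi\rs{\Y} \leq \tau n\,\E R_1 + \log T.
\]
Since $T$ does not depend on $n$, \eqref{eq_s3} gives
\[
C \leq \tau\,\E R_1 - \eta + g(\pd^2), \qquad \tau = 1 + A\epsilon + O(\epsilon^2).
\]

For the BDC, $\E R_1 = 1 - p$ and $g(p^2) = O(p^2\log(1/p))$. With Theorem \ref{thm_bdc}, this proves the first claim. For the sticky channel, $\E R_1 = 1 + \epsilon$. With Theorem \ref{thm_sticky}, this gives
\[
C_{\mathrm{Sticky}} = 1 + \epsilon\log\epsilon + d\epsilon + O(\epsilon^2).
\]
The second claim follows from $\epsilon = p + O(p^2)$ and $\epsilon\log\epsilon = (p + p^2)\log p + O(p^2)$.
\end{IEEEproof}

\begin{rem}
The sticky bound is stated in \cite[Sec.~IV-B]{isw} as $C \geq 1 + p\log p + dp - O(p^2)$. Since $\log p \to -\infty$, Theorem \ref{thm_tight} rules out this remainder. It confirms the three leading terms, including their tightness, which \cite{isw} anticipated without proof.
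\end{rem}

\section{Conclusions} \label{sec_conc}

For channels with only i.i.d.\ deletions or only geometric duplications, the first-order lower bounds on capacity follow from the mean number of errors per run. Independence of the errors played no part in Lemma \ref{lem_key}, or in the output entropy bound for the BDC. Consequently, the right side of Theorem \ref{thm_bdc} bounds $\liminf_n \frac1n I(\X; \Y)$ from below for i.u.d.\ input and any deletion process that is independent of the input and deletes each bit with probability $p$. The converse does use independence. It also does not cover channels with both kinds of error, where the deletion of a one-bit run can locally resemble a duplication.

\end{document}
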